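# Pass Efficient Algorithms for Large Matrices Might As Well Sample

Claude

*Autonomous unpublished manuscript*

## 1 Summary

Drineas and Kannan [11] showed that two passes over a matrix $A$, spent on drawing rows and columns by squared length, determine $A$ to within $\epsilon\|A\|_F$ in the 2-norm. We prove a converse: for estimation at this accuracy, a small-space algorithm has essentially no better use for its passes.

Let $f$ be any real function of $n\times n$ matrices which does not depend on how the indices are numbered and which satisfies $|f(A)-f(A')|\le |A-A'|_2$. Suppose that **some** algorithm estimates $f(A)$ to within $\epsilon\|A\|_F$, using $P$ passes and $S$ bits of memory, when $A$ is given as a stream of additive updates of either sign. We construct a random matrix $\hat A$ such that:

(i) $\hat A$ is built from a single $s\times s$ submatrix of $A$, whose indices are drawn independently by squared length. Apart from the sample size, the construction is the same for every $f$.

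(ii) $s$ is polynomial in $P$, $S$, $1/\epsilon$ and $\log n$.

(iii) For every $A$, dense or sparse, with probability at least $0.9$,
$$|f(\hat A)-f(A)|\le 18\,\epsilon\,\|A\|_F .$$

(iv) The sample can be collected in **two passes**, with memory polynomial in $s$.

(v) If $A$ is dense, it is enough that $|f(A)-f(A')|\le\|A-A'\|_F$. The sample may then be uniform, and it takes **one pass**.

So whatever can be estimated in this sense with polylogarithmic memory and passes can be estimated after seeing polylogarithmically many entries. In the other direction, every sampling lower bound for such an $f$ becomes a lower bound on passes times memory. We illustrate this with a bound of $2^{\Omega(1/\epsilon^2)}$ for comparing two matrices up to a renumbering. We also show that a function of the singular values which is Lipschitz in the Frobenius norm has a small-space algorithm only if it essentially depends on $\|A\|_F$ and the few largest singular values.

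## 2 Introduction

A sampling algorithm ignores almost all of its input. A streaming algorithm reads all of it, perhaps many times, and may compute exact sums, hashes and random projections along the way. Turning samplers into streaming algorithms is well understood (see [11, 21, 15]). Our subject is the reverse direction.

For matrices, the two kinds of algorithm have been matched one problem at a time. Eigenvalues can be estimated from a small sketch [5], and separate arguments showed that a small sample also suffices [9, 24, 20]. Dense constraint satisfaction problems have their own sampling theorems [3]. We know of no earlier theorem which produces a sampling algorithm for a matrix quantity from the mere existence of a small-space one.

Two lines of work are closest. Li, Nguyen and Woodruff [19] showed that algorithms for streams of additive updates can be replaced by linear sketches; see [2] for several passes, and [18]. A sketch, however, still depends on every entry. Fei, Minzer and Wang [13, 14] proved that for constraint satisfaction problems, the approximation ratios achievable in small space and several passes are those achievable with few queries on bounded-degree instances. They ask in [13] whether this connection extends to other problems. Their bounds are far sharper than ours and need no negative updates. Ours apply to all quantities of the following kind, and to matrices of any sparsity.

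We write $|\cdot|_2$ for the 2-norm of a matrix, and $A_{(i)}$, $A^{(i)}$ for the $i$-th row and column of $A$. For a permutation $\pi$, let $A^\pi_{ij}=A_{\pi(i)\pi(j)}$. A function $f$ on real $n\times n$ matrices is

- *invariant* if $f(A^\pi)=f(A)$ for all $\pi$;
- *2-stable* if $|f(A)-f(A')|\le|A-A'|_2$;
- *F-stable* if $|f(A)-f(A')|\le\|A-A'\|_F$, which is a weaker requirement.

Each singular value is invariant and 2-stable. So are the cut norm and the maximum cut (divided by $n$), and the 2-norm distance to any family of matrices closed under renumbering. The $\ell_1$ distance to any graph property, divided by $n$, is F-stable.

A *stream* is a sequence of triples $(i,j,\Delta)$, each of which adds $\Delta$ to $A_{ij}$; this is the usual "turnstile" model. We only need streams of at most $n^{C_0}$ triples, with each $\Delta$ a multiple of $n^{-C_0}$ in $[-1,1]$, for an absolute constant $C_0$. A *$(P,S,\epsilon)$-algorithm for $f$* makes $P$ passes, keeps $S$ bits between triples, and on every such stream returns $f(A)\pm\epsilon\|A\|_F$ with probability at least $2/3$. It may use a random string, its position in the stream and unlimited computation, all free of charge.

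We caution that $\Delta$ may be negative. An algorithm which works only when each entry is written once, as in [11], does not satisfy our hypothesis.

The proof shows that a small-space algorithm cannot tell a noisy renumbering of $A$ from a noisy matrix made by repeating a few indices of $A$ many times. This plan comes from the study of quantum query algorithms. There Chailloux [10] and Ben-David et al. [8] used the indistinguishability of permutations from functions of small range to show that symmetric problems have no exponential speedups (see also [1], and [17] for classical queries). The analysis of small ranges goes back to Zhandry [25]. It rests on the fact that a query algorithm accepts with a probability which is a low-degree polynomial in the input. That is false for an algorithm which reads everything, and our main task is to find a noisy stream on which it becomes approximately true.

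## 3 The resampled matrix

Throughout, $n\ge2$, $0<\epsilon\le1/2$, and $C$ denotes absolute constants. We measure $A$, $f$ and the updates in units in which $\|A\|_F\le 1$. We begin with the statement for length-squared sampling.

**Corollary 3.1.** *Let $f$ be invariant and 2-stable, and suppose it has a $(P,S,\epsilon)$-algorithm. Let $\|A\|_F=1$, and draw $s=(PS\log n/\epsilon)^{O(1)}$ indices independently with probabilities*
$$p_i=\tfrac12\big(|A_{(i)}|^2+|A^{(i)}|^2\big).$$
*From the submatrix on these indices and their probabilities, one can build a matrix $\hat A$ such that $|f(\hat A)-f(A)|\le18\epsilon$ with probability at least $0.9$.*

We derive this in section 3.1 from a theorem which allows other probabilities. *Weights* are numbers $w_1,\dots,w_n$, each zero or a power of two, with $\sum_i w_i\le1$. A *trial* returns the index $i$ with probability $w_i$, and returns nothing with the remaining probability. For $\kappa\ge1$, we call $A$ *$\kappa$-flat* if
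$$|A_{ij}|\le\kappa\sqrt{w_iw_j}\qquad\text{for all } i,j.$$
We set
$$\theta=\frac{\epsilon^2}{300\kappa^2},\qquad L=\lceil1/\theta\rceil\big(1+\lceil\log_2(n/\theta)\rceil\big),\qquad\lambda=\frac\theta L .$$

**The resampling algorithm**

**Input:** a $\kappa$-flat matrix $A$ with its weights, and positive integers $T,s$.

**Output:** an $n\times n$ matrix $\hat A$.

1. Perform $s$ independent trials. Ignore all indices with $w_i<\theta/n$.

2. Give each index an independent, uniformly random color out of $\lceil1/\theta\rceil$ colors. A *class* consists of the indices, not ignored, which have a given weight and a given color. There are at most $L$ classes.

   Note: weights and colors are only consulted for indices that were drawn.

3. Form a list, class by class. Suppose a class has weight $w$ per index and was returned by $k$ trials.
   - If at most $T$ distinct members were seen, list each of them once.
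   - Otherwise list $\lfloor\max(0,k/s-\lambda)/w\rfloor$ indices, each chosen independently and uniformly from the first $T$ distinct members seen.

4. Let the list be $j_1,j_2,\dots$, cut off at length $n$. Set $\hat A_{ab}=A_{j_aj_b}$ if $a=b$ or if $j_a,j_b$ lie in different classes. All other entries of $\hat A$ are zero.

**Theorem 3.1.** *Let $f$ be invariant and F-stable, and suppose it has a $(P,S,\epsilon)$-algorithm. There are $T,s=(\kappa PS\log n/\epsilon)^{O(1)}$ such that, for all weights and every $\kappa$-flat $A$ with $\|A\|_F\le1$,*
$$\mathbf{Pr}\big(|f(\hat A)-f(A)|\le17\epsilon\big)\ge0.9 .$$

**Remarks:** If $|A_{ij}|\le1/n$ for all $i,j$, we may take all weights equal to $2^{-\lceil\log_2n\rceil}$ and $\kappa=2$. The trials then do not depend on the data, and one pass collects the submatrix. This is (v) of the summary. The streaming algorithm appears only in the proof; the estimate is just $f(\hat A)$. The theorem bounds the size of the sample, and not the time needed to evaluate $f$.

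**Proof:** The idea is to feed the streaming algorithm a matrix which arrives gradually, as the drift of a Brownian motion. The total noise is small, so the answer must still be correct. Each increment is almost pure noise, so the algorithm can follow the drift in only a few directions at a time.

We first describe this stream. Let $B$ be a matrix with entries in $[-1,1]$ whose index set, of size at most $n$, is divided into at most $L$ classes. An *assignment* $\alpha$ maps each class into itself. Define
$$B[\alpha]_{ab}=\begin{cases}B_{\alpha(a)\alpha(b)}&\text{if $a=b$, or $a,b$ lie in different classes,}\\0&\text{otherwise.}\end{cases}$$
We use two distributions on assignments, both independent across classes.

- Under $\mathcal D_\infty$, each class is permuted uniformly.
- Under $\mathcal D_T$, classes of size at most $T$ are permuted uniformly. In each larger class we choose a uniform subset of $T$ members, and send every index independently to a uniform element of that subset.

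Let $E$ be the identity matrix with the indicator vectors of the classes appended as extra columns. Let $J_l$ be the diagonal $0/1$ matrix supported on class $l$. Our noise is
$$N=EGE^T+\sum_l g_lJ_l,\tag{3.1}$$
where the entries of $G$ and the $g_l$ are independent standard Gaussians. Each entry of $N$ has variance at most $5$. The extra columns of $E$ put noise on the row and column averages, which could otherwise be read far too precisely.

With $N_1,\dots,N_M$ independent copies of $N$, the *batches* are
$$B_t=\frac{B[\alpha]}M+\frac{\delta N_t}{\sqrt M},\qquad t=1,\dots,M.\tag{3.2}$$
A *reader* goes through the batches $P$ times, keeping $S$ bits from one batch to the next. It may do anything while it holds a batch, and at the end it accepts or rejects. The next theorem is proved in section 4.

**Theorem 3.2.** *There is an absolute integer constant $C_1$ with the following property. Let $0<\delta\le1$ and $P,S,L,1/\delta\le n$. Let $M=n^{C_1}$ and $T\ge(2PSL\log_2n/\delta)^{C_1}$. Then the probabilities that a reader accepts when $\alpha\sim\mathcal D_\infty$ and when $\alpha\sim\mathcal D_T$ differ by at most $0.01$.*

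We now deduce Theorem 3.1. By taking the median of $O(1)$ parallel runs, which changes $S$ by a constant factor, we may assume that the streaming algorithm succeeds with probability $0.99$. Put $\delta=\epsilon/(50\kappa)$. Let $T$ be the least integer which is at least $1/\lambda$ and satisfies the bound of Theorem 3.2.

Think of all indices as colored in advance. Obtain $A^\circ$ from $A$ by zeroing the rows and columns of ignored indices, and the off-diagonal entries inside each class. The ignored indices have total weight at most $\theta$, and two indices get the same color with probability at most $\theta$. Hence
$$\mathbf E\|A-A^\circ\|_F^2\le2\kappa^2\theta+\theta\le\epsilon^2/100 .$$
So $|f(A)-f(A^\circ)|\le\epsilon$ with probability at least $0.99$. Fix the colors.

On the indices not ignored, put $B_{ij}=A_{ij}/(\kappa\sqrt{w_iw_j})$. Let $\mathcal R$ be the map which multiplies entry $(a,b)$ by $\kappa\sqrt{w_aw_b}$ and pads with zeros. If $\alpha\sim\mathcal D_\infty$, then $\mathcal R(B[\alpha])$ is a renumbering of $A^\circ$. If $\alpha\sim\mathcal D_T$, we call this matrix $\tilde A$. Each $\alpha(a)$ is uniform in its class and the classes are independent, so $\mathbf E\|\tilde A\|_F^2=\|A^\circ\|_F^2\le1$. We claim that
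$$\mathbf{Pr}\big(|f(\tilde A)-f(A^\circ)|\le15\epsilon\big)\ge0.94.\tag{3.3}$$

If $T\ge n$, then $\tilde A$ is a renumbering of $A^\circ$ and (3.3) is trivial. Otherwise $P,S,L,1/\delta\le n$, and Theorem 3.2 applies. Build a reader which computes $\mathcal R(B_t)$, rounds its entries to multiples of $n^{-C_0}$ in $[-1,1]$, and hands them to the streaming algorithm as triples. Here $C_0=C_1+3$.

The batches add up to $B[\alpha]+\delta N$, and
$$\mathbf E\|\mathcal R(\delta N)\|_F^2\le5\kappa^2\delta^2=\epsilon^2/500 .$$
So this noise has norm at most $\epsilon/2$, except with probability $0.008$. By the Gaussian tail bound, no entry of any $\mathcal R(B_t)$ leaves $[-1,1]$, except with probability $0.002$. Rounding then contributes at most $Mn^{1-C_0}\le\epsilon/2$. Thus, with probability $0.99$, the streamed matrix is within $\epsilon$ of $\mathcal R(B[\alpha])$ in the Frobenius norm.

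Under $\mathcal D_\infty$, the output is therefore within $3\epsilon$ of $f(A^\circ)$ with probability $0.98$. By Theorem 3.2, the same event has probability at least $0.97$ under $\mathcal D_T$. Under $\mathcal D_T$ we also have $\|\tilde A\|_F\le10$ with probability $0.99$, so the output is within $12\epsilon$ of $f(\tilde A)$ with probability $0.97$. This proves (3.3).

Lemma 3.1 below gives $|f(\hat A)-f(\tilde A)|\le\epsilon$ with probability $0.99$. Adding the three errors proves the theorem. $\diamond$

### 3.1 Sampling

We first check that the algorithm, which does not know the sizes of the classes, nearly reproduces $\tilde A$.

**Lemma 3.1.** *Let $T\ge1/\lambda$ and $s\ge CT\lambda^{-2}\log(LT)$. For any fixed colors, $\hat A$ and $\tilde A$ can be coupled so that, with probability $0.99$, some renumbering of $\hat A$ is within $\epsilon$ of $\tilde A$ in the Frobenius norm.*

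**Proof:** Imagine that the trials go on forever. In the classes with more than $T$ members, the first $T$ distinct members seen form independent uniform subsets. Use these subsets to define $\alpha\sim\mathcal D_T$, and let step 3 use the values of $\alpha$, in order, as its random choices.

Call the total weight of a class its *mass*. With probability $0.99$ the following two statements hold for every class $I$.

- The fraction $k/s$ is within $\lambda$ of the mass. This is Hoeffding's inequality.
- If the mass is at least $\lambda$, then at least $\min(|I|,T+1)$ distinct members are seen. Indeed, split $I$ into that many nearly equal parts. Each has weight at least $\lambda/4T$, so it is missed with probability at most $e^{-s\lambda/4T}$.

In this event no class $I$ receives more than $|I|$ places in the list. A class of mass at least $\lambda$ is listed exactly if $|I|\le T$. If $|I|>T$, the places it lacks have total weight at most $2\lambda+1/T\le3\lambda$.

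So, after renumbering, $\hat A$ and $\tilde A$ agree outside a set of rows and columns of total weight at most $3\lambda L=3\theta$. Both matrices are $\kappa$-flat, so their squared distance is at most $24\kappa^2\theta\le\epsilon^2$. $\diamond$

Next, every matrix is close to a flat one in the 2-norm. Removing the entries which are large for their row and column is a device used in [9].

**Lemma 3.2.** *Let $\|A\|_F=1$ and $p_i/4\le w_i\le p_i$. Obtain $A'$ from $A$ by zeroing all entries with $|A_{ij}|>\kappa\sqrt{w_iw_j}$. Then $|A-A'|_2\le8/\kappa$.*

**Proof:** A removed entry satisfies $|A_{ij}|\le A_{ij}^2/(\kappa\sqrt{w_iw_j})$. Also, row $i$ and column $i$ each have squared length at most $8w_i$. For unit vectors $x,y$, summing over the removed entries,
$$x^T(A-A')y\le\frac1\kappa\Big(\sum\frac{x_i^2A_{ij}^2}{w_i}\Big)^{1/2}\Big(\sum\frac{y_j^2A_{ij}^2}{w_j}\Big)^{1/2}\le\frac8\kappa .\qquad\diamond$$

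To prove Corollary 3.1, round each non-zero $p_i$ down to a power of two $w_i$. Keeping a drawn index with probability $w_i/p_i$ turns a draw into a trial. Now apply Theorem 3.1 to $A'$, with $\kappa=8/\epsilon$. The sampled entries of $A'$ can be computed from those of $A$, and $|f(A')-f(A)|\le\epsilon$ by Lemma 3.2.

When each entry is written once, the sample is collected in two passes by the reservoir method of [11]. For general streams we use two known one-pass routines, each with relative error $\xi$, failure probability $n^{-C}$ and space $(\xi^{-1}\log n)^{O(1)}$. The first draws a coordinate of a vector with probability proportional to its square [22]. The second estimates the squared length of a vector [4].

We may assume $s\le n$, since otherwise $A$ fits in memory. Take $\xi=1/(1000s)$. In the first pass we draw $s$ entries and keep the row or column index of each, by a coin toss. In the second pass we add up the entries of the submatrix and compute estimates $\tilde p_i$ for the drawn indices. We use one random seed for all $i$, so that the $\tilde p_i$ do not depend on the sample. Let $w_i$ be $2\tilde p_i/3$ rounded down to a power of two, and keep $i$ with probability $w_i/\tilde p_i$. The result is within $0.01$ of $s$ true trials in variation distance. This gives (iv) of the summary.

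### 3.2 Lower Bound

Let $A_0$ be a known matrix with $\|A_0\|_F=1$. For $\|A\|_F=1$, the distance $|A-A_0|_2$ can be estimated to within $\epsilon$ from a sketch of size polynomial in $1/\epsilon$ and $\log n$ [5]. If the numbering of the indices is unknown, the cost becomes exponential.

**Corollary 3.2.** *For large $r$, let $n=2^r$ and $\epsilon=1/(100\sqrt r)$. There is an $A_0$ such that every $(P,S,\epsilon)$-algorithm for $f(A)=\min_\pi|A^\pi-A_0|_2$ has $PS\ge2^{\Omega(1/\epsilon^2)}$.*

**Proof:** Let $U$ be the $n\times r$ matrix with rows $x/\sqrt n$, for $x\in\{\pm1\}^r$. Its columns are orthonormal. Put $A_0=UU^T/\sqrt r$. This matrix has Frobenius norm $1$ and is $\sqrt r$-flat for the weights $1/n$.

Run the algorithm on $A_0$. Any renumbering of $\hat A$ is the sum of a diagonal matrix of 2-norm at most $\sqrt r/n$ and a matrix $Z$ with at most $k=s+1$ distinct rows.

A subset of the cube of density $\gamma$ has a centroid of squared length at most $2\ln(1/\gamma)$. So, for any partition of the cube into $k$ parts, the mean squared distance from a point to the centroid of its part is at least $r-2\ln k$. Since $ZU$ has at most $k$ distinct rows,
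$$|Z-A_0|_2^2\ge\frac1r\Big\|ZU-\frac U{\sqrt r}\Big\|_F^2\ge\frac{r-2\ln k}{r^2}.$$
If $\ln k\le3r/8$, this gives $f(\hat A)\ge1/(2\sqrt r)-\sqrt r/n>17\epsilon$. As $f(A_0)=0$, that contradicts Theorem 3.1. Hence $(PSr)^{O(1)}\ge e^{3r/8}$. $\diamond$

### 3.3 Functions of the singular values

If $f$ depends only on the singular values, F-stability is enough for all matrices, flat or not.

**Theorem 3.3.** *Let $f$ be an F-stable function of the singular values which has a $(P,S,\epsilon)$-algorithm. There is $\gamma=(\epsilon/(PS\log n))^{O(1)}$ such that, whenever $\|A\|_F=\|A'\|_F=1$ and $|\sigma_t(A)-\sigma_t(A')|\le\gamma$ for all $t$,*
$$|f(A)-f(A')|\le35\epsilon .$$

**Remark:** At most $4/\gamma^2$ singular values exceed $\gamma/2$. All singular values can be estimated to within $\gamma/2$ by length-squared sampling [16], or in one pass [5], at a cost polynomial in $1/\gamma$ and $\log n$. So the conclusion of the theorem is also sufficient for estimating $f$ to within $O(\epsilon)$ on matrices of norm one.

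**Proof:** Take $A,A'$ to be diagonal, with the singular values in decreasing order. Let $U,V$ be independent uniformly random orthogonal matrices. By the standard tail bound for a coordinate of a random unit vector, applied twice, all entries of $UAV$ are $O(\log n/n)$ with probability $0.99$. So $UAV$ is $O(\log n)$-flat for equal weights. The same holds for $UA'V'$, where $V'$ is distributed like $V$.

Run the algorithm on both matrices with the same trials, colors and list. The outputs differ, in the Frobenius norm, by at most $n$ times the largest difference between sampled entries.

Let $U_0$ consist of the $k\le s$ sampled rows of $U$. Put $\Gamma=U_0A^2U_0^T$ and $\Gamma'=U_0A'^2U_0^T$. By the polar decomposition, given $U$, the sampled submatrices are distributed as $\Gamma^{1/2}Z$ and $\Gamma'^{1/2}Z$, where $Z$ is a $k\times k$ corner of a random orthogonal matrix. Couple $V$ and $V'$ so that $Z$ is the same in both.

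The matrix $H=A^2-A'^2$ has trace zero and $\|H\|_F\le2\gamma$. For a random unit vector $u$ we therefore have $\mathbf E(u^THu)^2\le8\gamma^2/n^2$. By polarization, the same bound holds for every entry of $\Gamma-\Gamma'$. So, with probability $0.98$,
$$|\Gamma-\Gamma'|_2\le30s\gamma/n\qquad\text{and}\qquad\|Z\|_F\le10s/\sqrt n .$$
Since $|\Gamma^{1/2}-\Gamma'^{1/2}|_2\le|\Gamma-\Gamma'|_2^{1/2}$, the two outputs are within $10s\sqrt{30s\gamma}$ of each other. This is $\epsilon$ for $\gamma=\epsilon^2/(3000s^3)$. With positive probability the conclusion of Theorem 3.1 also holds for both matrices, and the result follows. $\diamond$

## 4 The noisy stream

In this section we prove Theorem 3.2. We use four lemmas; the first three are proved in the Appendix. For a random variable $Z$, we write $\|Z\|_q=(\mathbf E|Z|^q)^{1/q}$. Put
$$c=PS+\lceil\ln M\rceil .$$

The first lemma says that, as a function of the drift, the probability of acceptance is nearly a mixture of Gaussian likelihoods built from a limited supply of short vectors. Splitting the input into many random summands goes back to [19, 18]. The expansion is the familiar "local asymptotic normality" of statistics, and the length bound is akin to the bounds on Fisher information in [7].

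**Lemma 4.1.** *Let $\rho\ge1$, $0<\eta<1$ and $M\ge C(c\rho^2/\eta)^3$. Let $F(X)$ be the probability that a deterministic reader accepts the vectors $X/\sqrt M+W_t$, $t=1,\dots,M$, where the $W_t$ are independent standard Gaussian vectors. There is a set $\mathcal M$ of at most $e^{2c}$ vectors, each of length at most $\sqrt{12c}$, and a measure $\mu$ on sequences $\tau=(m_1,\dots,m_M)\in\mathcal M^M$, such that:*

*(a) $\mu$ is bounded by a sum of at most $e^c$ probability distributions, under each of which the $m_t$ are martingale differences.*

*(b) For every $X$ with $|X|\le\rho$, we have $\big|F(X)-\int\Lambda_\tau(X)\,d\mu\big|\le\eta$, where*
$$\Lambda_\tau(X)=\exp\Big(\langle Y_\tau,X\rangle-\frac1{2M}\sum_t\langle m_t,X\rangle^2\Big),\qquad Y_\tau=\frac1{\sqrt M}\sum_tm_t .$$

We will change the distribution of $\alpha$ one class at a time. Fix a class $I$, and let $\beta$ be the restriction of $\alpha$ to the other classes. No off-diagonal entry of $B[\alpha]$ involves two indices of $I$. So for any matrix $\psi$,
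$$\langle\psi,B[\alpha]\rangle=\omega_0+\sum_{a\in I}\omega_a(\alpha(a)),\tag{4.1}$$
where $\omega_0=\sum_{a,b\notin I}\psi_{ab}B[\alpha]_{ab}$ and, for $i\in I$,
$$\omega_a(i)=\psi_{aa}B_{ii}+\sum_{b\notin I}\big(\psi_{ab}B_{i\beta(b)}+\psi_{ba}B_{\beta(b)i}\big).$$
These depend only on $\beta$ and, linearly, on $\psi$. Writing $|\cdot|_c$ for the $\ell_c$ norm of a function on $I$, define
$$\|\psi\|_\beta^2=\omega_0^2+\sum_{a\in I}|\omega_a|_c^2+\Big|\sum_{a\in I}\omega_a\Big|_c^2 .$$
We say that $\alpha$ is *exchangeable* on a class if reordering its values on that class does not change their joint distribution. Let $V(\psi)$ be the variance of $\langle\psi,N\rangle$.

**Lemma 4.2.** *(a) If $\beta$ is fixed and $\alpha$ is exchangeable on $I$, then for all $q\ge2$,*
$$\|\langle\psi,B[\alpha]\rangle\|_q\le8\sqrt q\,\|\psi\|_\beta .$$

*(b) If $\beta$ is independent across classes and exchangeable on each, and $q\ge c\ge\max(2,\ln n)$, then*
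$$\big(\mathbf E_\beta\|\psi\|_\beta^q\big)^{1/q}\le CL^2q\sqrt{V(\psi)} .$$

Part (a) gives Gaussian tails. If all classes moved together, the tails would only be exponential, and the next lemma would not apply.

**Lemma 4.3.** *For each $R\ge1$ there is a polynomial $\Pi(y,z)$, even in $z$ and of degree $O(R^4)$, with the following property. If random variables $y,z$ satisfy $\|y\|_q,\|z\|_q\le R\sqrt q$ for all $q\ge2$, then*
$$\mathbf E\big|e^{y-z^2/2}-\Pi(y,z)\big|\le e^{-R^2}.$$

A function of $(\alpha(a))_{a\in I}$ has *degree at most $D$* if it is a sum of functions each depending on at most $D$ of these values. For $t\le|I|$, let $\mathbf E_t$ denote expectation when the values are drawn independently from a uniform $t$-element subset of $I$. Let $\mathbf E_\infty$ denote expectation for a uniform permutation of $I$. The last lemma is a form of Zhandry's argument [25].

**Lemma 4.4.** *Let $Q$ have degree at most $D$, and let $16D^4\le T\le|I|$. If $|\mathbf E_tQ|\le2$ for all $t\le T$, then $|\mathbf E_TQ-\mathbf E_\infty Q|\le32D^4/T$.*

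**Proof:** Prescribe the values of $\alpha$ at $j\le D$ places, with $k$ distinct values among them. With $u=1/t$, the probability of this event is
$$\frac{t(t-1)\cdots(t-k+1)}{|I|(|I|-1)\cdots(|I|-k+1)}\,t^{-j}=\frac{u^{j-k}\prod_{i<k}(1-iu)}{|I|(|I|-1)\cdots(|I|-k+1)} .$$
At $u=0$, the right side is the probability of the same event under a uniform permutation. So there is a polynomial $g$ of degree at most $D$ with $\mathbf E_tQ=g(1/t)$ and $\mathbf E_\infty Q=g(0)$.

We now argue as in [12]. Let $H$ be the maximum of $|g|$ on $[0,1/(4D^2)]$. Markov's inequality for polynomials gives $|g'|\le8D^4H$ on this interval. Every point of the interval is within $1/(16D^4)$ of some $1/t$ with $4D^2\le t\le T$. Therefore $H\le2+H/2$. So $H\le4$ and $|g'|\le32D^4$. $\diamond$

We also use an inequality of Pinelis [23, Theorem 3.5]. Suppose that a norm satisfies
$$\|x+y\|^2+\|x-y\|^2\le2\|x\|^2+2c\|y\|^2 ,$$
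and that $d_1,\dots,d_M$ are martingale differences of norm at most $K/\sqrt M$. Then
$$\mathbf{Pr}\Big(\Big\|\sum_td_t\Big\|\ge R\Big)\le2\exp\Big(-\frac{R^2}{2cK^2}\Big).\tag{4.2}$$
The $\ell_c$ norm has this property for $c\ge2$, and so does any $\ell_2$ sum of such norms. Thus (4.2) applies to $\|\cdot\|_\beta$.

**Proof of Theorem 3.2:** Fixing the random string, we may assume that the reader is deterministic. Regard matrices as vectors, and let $\Sigma$ be the covariance of $\delta N$. By (3.1), all eigenvalues of $\Sigma$ are at least $\delta^2$. Put $X=\Sigma^{-1/2}B[\alpha]$, so that $|X|\le\rho=n/\delta$. Then
$$\sqrt M\,\Sigma^{-1/2}B_t=X/\sqrt M+W_t .$$
So Lemma 4.1 applies with $\eta=1/(600L)$, provided $C_1$ is large. For a vector $m$ we have $\langle m,X\rangle=\langle\psi,B[\alpha]\rangle$, where $\psi=\Sigma^{-1/2}m$ and $V(\psi)=|m|^2/\delta^2$. We write $\|m\|_\beta$ for $\|\psi\|_\beta$.

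Pass from $\mathcal D_\infty$ to $\mathcal D_T$ one class at a time. It is enough to show that switching one class $I$, with $|I|>T$, changes the probability of acceptance by at most $6\eta$.

Apply Lemma 4.2(b) with $q=4c$, then Markov's inequality and a union bound over $\mathcal M$. Except with probability $e^{-2c}$, the assignment $\beta$ satisfies
$$\|m\|_\beta\le K=CL^2c^{3/2}/\delta\qquad\text{for all }m\in\mathcal M.\tag{4.3}$$
Fix such a $\beta$. We will find one function $Q$ of low degree such that
$$\mathbf E\,|F(X)-Q|\le2\eta\tag{4.4}$$
for **every** exchangeable distribution of $\alpha$ on $I$.

We first discard the sequences $\tau$ for which $\|Y_\tau\|_\beta$ is large. Put $b=16e\sqrt c\,K$. By Lemma 4.2(a) with $q=4c$, except with probability $e^{-2c}$ we have $|\langle m,X\rangle|\le b$ for all $m\in\mathcal M$. For such an $X$, Lemma 4.1(a) and Hoeffding's lemma give
$$\int\Lambda_\tau(X)^2\,d\mu\le\int e^{2\langle Y_\tau,X\rangle}\,d\mu\le e^{c+2b^2}.$$
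By (4.2) and (4.3), the set $\mathcal B=\{\tau:\|Y_\tau\|_\beta>R\}$ has
$$\mu(\mathcal B)\le2\exp\big(c-R^2/(2cK^2)\big).$$
Take $R=CcK^2$ with $C$ large. The Cauchy-Schwarz inequality then gives $\int_{\mathcal B}\Lambda_\tau(X)\,d\mu\le e^{-c}$. For the exceptional $X$, this integral is still at most $2$, by Lemma 4.1(b). Hence
$$\mathbf E\int_{\mathcal B}\Lambda_\tau(X)\,d\mu\le3e^{-c}.\tag{4.5}$$

For $\tau\notin\mathcal B$, put
$$y_\tau=\langle Y_\tau,X\rangle,\qquad z_\tau=\Big(\frac1M\sum_t\langle m_t,X\rangle^2\Big)^{1/2},$$
so that $\Lambda_\tau(X)=e^{y_\tau-z_\tau^2/2}$. Lemma 4.2(a) and Minkowski's inequality give $\|y_\tau\|_q\le8R\sqrt q$ and $\|z_\tau\|_q\le8K\sqrt q\le 8R\sqrt q$. Let $\Pi$ be the polynomial of Lemma 4.3 for the parameter $8R$, and define
$$Q=\int_{\tau\notin\mathcal B}\Pi(y_\tau,z_\tau)\,d\mu .$$
By (4.1), $y_\tau$ has degree at most $1$ and $z_\tau^2$ has degree at most $2$. So $Q$ has degree at most $D=O(R^4)$. Its definition does not involve the distribution of $\alpha$ on $I$.

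By Lemma 4.1(b), (4.5) and Lemma 4.3,
$$\mathbf E|F(X)-Q|\le\eta+3e^{-c}+e^{c-64R^2}.$$
Since $R\ge c$ and $e^{-c}\le1/M\le\eta/4$, this proves (4.4).

As $0\le F\le1$, (4.4) gives $|\mathbf E_tQ|\le2$ for all $t\le T$. If $T\ge32D^4/\eta$, then Lemma 4.4 and (4.4) yield
$$|\mathbf E_TF-\mathbf E_\infty F|\le5\eta .$$
The assignments $\beta$ which violate (4.3) add at most $\eta$. Finally,
$$32D^4/\eta=O\big(L\,(c^4L^4/\delta^2)^{16}\big),$$
which is below the assumed bound on $T$ when $C_1$ is large. $\diamond$

## 5 Conclusions and Future Directions

We have shown that, for invariant quantities which are stable in the 2-norm, the two-pass sample of [11] is as good as any algorithm for streams of additive updates, up to a polynomial in the cost and a constant in the error. For dense matrices, uniform sampling plays the same role for the larger class of F-stable quantities.

Three questions remain open. The first is whether the hypothesis can be weakened to algorithms which see each entry only once. Our stream relies on cancellation between updates, and we do not know how to avoid it.

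The second concerns F-stable quantities of sparse matrices. On sparse graphs, extra passes are known to help, because they allow the algorithm to follow paths [6]. A sample fixed in advance should therefore be replaced by one which repeatedly draws an entry, by squared size, from a row or column already found. It would be interesting to know whether such samples are universal.

The third is the degree of the polynomial. Our proof gives about $(PS)^{64}$ indices, and we have made no attempt to reduce this.

## References

[1] S. Aaronson and A. Ambainis. The need for structure in quantum speedups. *Theory of Computing*, 10, 2014.

[2] Y. Ai, W. Hu, Y. Li, and D. Woodruff. New characterizations in turnstile streams with applications. *Computational Complexity Conference*, 2016.

[3] N. Alon, W. Fernandez de la Vega, R. Kannan, and M. Karpinski. Random sampling and approximation of MAX-CSPs. *Journal of Computer and System Sciences*, 67, 2003.

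[4] N. Alon, Y. Matias, and M. Szegedy. The space complexity of approximating the frequency moments. *Journal of Computer and System Sciences*, 58, 1999.

[5] A. Andoni and H. Nguyen. Eigenvalues of a matrix in the streaming model. *ACM-SIAM Symposium on Discrete Algorithms*, 2013.

[6] S. Assadi and Vishvajeet N. Graph streaming lower bounds for parameter estimation and property testing via a streaming XOR lemma. *ACM Symposium on Theory of Computing*, 2021.

[7] L. Barnes, Y. Han, and A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *Journal of Machine Learning Research*, 21, 2020.

[8] S. Ben-David, A. Childs, A. Gilyén, W. Kretschmer, S. Podder, and D. Wang. Symmetries, graph properties, and quantum speedups. *IEEE Symposium on Foundations of Computer Science*, 2020.

[9] R. Bhattacharjee, G. Dexter, P. Drineas, C. Musco, and A. Ray. Sublinear time eigenvalue approximation via random sampling. *International Colloquium on Automata, Languages and Programming*, 2023.

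[10] A. Chailloux. A note on the quantum query complexity of permutation symmetric functions. *Innovations in Theoretical Computer Science*, 2019.

[11] P. Drineas and R. Kannan. Pass efficient algorithms for approximating large matrices. *ACM-SIAM Symposium on Discrete Algorithms*, 2003.

[12] H. Ehlich and K. Zeller. Schwankung von Polynomen zwischen Gitterpunkten. *Mathematische Zeitschrift*, 86, 1964.

[13] Y. Fei, D. Minzer, and S. Wang. A dichotomy theorem for multi-pass streaming CSPs. *ACM Symposium on Theory of Computing*, 2026. arXiv:2509.11399.

[14] Y. Fei, D. Minzer, and S. Wang. Near-optimal space lower bounds for streaming CSPs. arXiv:2604.01400, 2026.

[15] H. Fichtenberger and P. Peng. Approximately counting subgraphs in data streams. arXiv:2203.14225, 2022.

[16] A. Frieze, R. Kannan, and S. Vempala. Fast Monte-Carlo algorithms for finding low-rank approximations. *Journal of the ACM*, 51, 2004.

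[17] O. Goldreich and L. Trevisan. Three theorems regarding testing graph properties. *Random Structures and Algorithms*, 23, 2003.

[18] K. Hosseini, S. Lovett, and G. Yaroslavtsev. Optimality of linear sketching under modular updates. *Computational Complexity Conference*, 2019.

[19] Y. Li, H. Nguyen, and D. Woodruff. Turnstile streaming algorithms might as well be linear sketches. *ACM Symposium on Theory of Computing*, 2014.

[20] N. Menand, E. Waingarten, and D. Woodruff. Dimension-free $\ell_2^2$-sampling algorithms for eigenvalue estimation. arXiv:2612.02178, 2026.

[21] M. Monemizadeh, S. Muthukrishnan, P. Peng, and C. Sohler. Testable bounded degree graph properties are random order streamable. *International Colloquium on Automata, Languages and Programming*, 2017.

[22] M. Monemizadeh and D. Woodruff. 1-pass relative-error $L_p$-sampling with applications. *ACM-SIAM Symposium on Discrete Algorithms*, 2010.

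[23] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22, 1994.

[24] W. Swartworth and D. Woodruff. Tight sampling bounds for eigenvalue approximation. *ACM-SIAM Symposium on Discrete Algorithms*, 2025.

[25] M. Zhandry. How to construct quantum random functions. *IEEE Symposium on Foundations of Computer Science*, 2012.

## Appendix

**Proof of Lemma 4.1:** We first reduce to one pass. Guess the state in which each pass after the first begins, and run all $P$ passes side by side. This is a one-pass program whose states are $P$-tuples. Call its run *successful* if each pass ends in the state guessed for the next, and the last pass accepts. For any input exactly one guess is consistent. So $F(X)$ is the sum, over at most $2^{PS}$ guesses, of the probability of success.

For each step $t$ and each tuple, the next tuple partitions the space of input vectors into at most $2^{PS}$ *cells*. Modify the programs by merging every cell of standard Gaussian measure below $e^{-6c}$ into the largest cell.

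Put $h=|X|/\sqrt M\le1$. At each step the reassigned vectors have standard Gaussian measure at most $e^{-5c}$. By Cauchy-Schwarz, they have probability at most $e^{h^2/2}e^{-5c/2}$ under the shifted Gaussian. Since $M2^{PS}\le e^c$, the modified sum $F'(X)$ is within $2/M$ of $F(X)$.

Let $\mathcal M$ be the set of centroids $m=\mathbf E(W\mid W\in\Omega)$ of all cells $\Omega$, where $W$ is standard Gaussian. There are at most $M4^{PS}\le e^{2c}$ of them. By Jensen's inequality,
$$e^{|m|^2}\le\mathbf E\big(e^{\langle m,W\rangle}\mid W\in\Omega\big)\le e^{6c+|m|^2/2},$$
so $|m|^2\le12c$.

For each guess, consider the distribution of the sequence of cells visited when $X=0$. Under it, the centroids $m_t$ are martingale differences. Let $\mu$ be the sum of these distributions, each restricted to the successful runs, and record of each run only its centroids. This gives (a).

For (b), we have $F'(X)=\int\prod_tr_t\,d\mu$, the integral being over runs. Here $r_t$ is the ratio of the shifted to the standard measure of the $t$-th cell $\Omega_t$. For $X\ne0$, put $g=\langle W,X\rangle/|X|$, a standard Gaussian. Then
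$$r_t=\mathbf E\big(e^{hg-h^2/2}\mid W\in\Omega_t\big)=1+a_t+d_t,\qquad a_t=\langle m_t,X\rangle/\sqrt M,$$
where the equation defines $d_t$.

Put $v=12c\rho^2$ and $\xi=\sqrt{v/M}$, so that $|a_t|\le\xi$ and $\xi$ is small. We have
$$|e^{hg-h^2/2}-1-hg|\le Ch^2(1+g^2)e^{h|g|}.$$
By Hölder's inequality, the average of a function over a set of measure at least $e^{-6c}$ is at most $e$ times its $L^{6c}$ norm. Hence $|d_t|\le Cch^2\le C\xi^2$. Therefore $\ln r_t=a_t-a_t^2/2+d_t+O(\xi^3)$, and
$$\prod_tr_t=\Lambda_\tau(X)\exp\Big(\sum_td_t+O\big(v^{3/2}/\sqrt M\big)\Big).$$

Under the distribution for one guess, $r_t$ has conditional mean $1$. So the $d_t$ are martingale differences too. By Azuma's inequality, the runs with $|\sum_td_t|>\eta/10$ have probability at most $2\exp(-\eta^2M/(Cv^2))$.

Both $\prod_tr_t$ and $\Lambda_\tau(X)$ have second moment at most $e^{Cv}$. For the first this holds because $r_t^2$ has conditional mean at most $1+C\xi^2$, and for the second by Hoeffding's lemma. Now use Cauchy-Schwarz and sum over the guesses. Since $M\ge Cv^3/\eta^3$ with $C$ large, these runs contribute at most $\eta/10$ to either integral.

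On all other runs the two integrands agree to within a factor $e^{\pm\eta/5}$. Since $F'(X)\le1+2/M$, part (b) follows. $\diamond$

**Proof of Lemma 4.2:** We first show that, for exchangeable values $\alpha(a)$, any functions $\omega_a$ and any $q\ge2$,
$$\Big\|\sum_a\omega_a(\alpha(a))\Big\|_q\le6\sqrt q\Big(\sum_a|\omega_a|_\infty^2\Big)^{1/2}+\Big|\sum_a\omega_a\Big|_\infty.\tag{A.1}$$

Let $\pi$ be an independent uniform permutation of the class. Then $\mathbf E_\pi\sum_a\omega_a(\alpha(\pi a))$ is an average of values of $\sum_a\omega_a$, so it is bounded by the last term. By convexity, it remains to bound, for each fixed $\pi$, the sum of the differences $\omega_a(\alpha(a))-\omega_a(\alpha(\pi a))$.

Following the cycles of $\pi$, split the indices with $\pi a\ne a$ into three groups, in each of which the pairs $\{a,\pi a\}$ are disjoint. In one group, swap the two values of $\alpha$ in each pair independently with probability $1/2$. This preserves the distribution and multiplies the differences by independent signs. Khintchine's inequality then bounds the group's sum by $2\sqrt q\,(\sum_a|\omega_a|_\infty^2)^{1/2}$. This proves (A.1), and part (a) follows from (4.1).

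For (b), let $\psi^+=E^T\psi E$. It has a row and a column for each index and for each class, and it contains the entries of $\psi$ together with their sums over classes. By (3.1),
$$V(\psi)=\|\psi^+\|_F^2+\sum_l\big(\mathbf{Tr}(J_l\psi)\big)^2 .$$
Fix $a,i\in I$. Apply (A.1) to each class other than $I$, and then Cauchy-Schwarz over the classes. This gives
$$\|\omega_a(i)\|_q\le C\sqrt{qL}\,\big(|\psi^+_{(a)}|+|(\psi^+)^{(a)}|\big).$$
Since $q\ge c\ge\ln n$, Minkowski's inequality shows that the random variable $|\omega_a|_c$ obeys the same bound, up to a factor $n^{1/c}\le e$.

The same argument applies to $\sum_a\omega_a$. It uses the row and column of $\psi^+$ belonging to the class $I$, and has the extra term $|\sum_{a\in I}\psi_{aa}|$. Put
$$\nu^2=\sum_a|\omega_a|_c^2+\Big|\sum_a\omega_a\Big|_c^2 .$$
By Minkowski's inequality again,
$$\|\nu\|_q\le C\sqrt{qL\,V(\psi)}.\tag{A.2}$$

It remains to bound $\omega_0$. Order the other classes as $I_1,I_2,\dots$, and let $\psi_k$ be $\psi$ restricted to the rows and columns in $I_1\cup\dots\cup I_k$. Then $V(\psi_k)\le V(\psi)$.

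Write $\omega_0=\sum_kZ_k$, where $Z_k$ collects the terms of $\langle\psi_k,B[\alpha]\rangle$ having an index in $I_k$. Thus $Z_k$ is the sum over $a$ in (4.1), formed for the matrix $\psi_k$ and the class $I_k$. Condition on the classes other than $I_k$, and apply (A.1) and then (A.2). This gives $\|Z_k\|_q\le Cq\sqrt{L\,V(\psi)}$. Summing over $k$ proves (b). $\diamond$

**Proof of Lemma 4.3:** For $k\ge1$,
$$\|y^k/k!\|_2\le(15R^2/k)^{k/2}.$$
This is always at most $2^{-k}e^{12R^2}$, and it is at most $2^{-k}$ once $k\ge60R^2$. Let $\Pi_1(y)$ consist of the terms of the Taylor series of $e^y$ of degree below $60R^2$. Then
$$\|\Pi_1(y)\|_2\le2e^{12R^2},\qquad\|e^y-\Pi_1(y)\|_2\le2^{1-60R^2}.$$

Next, $e^{-z^2/2}=\mathbf E_g\cos(gz)$ for a standard Gaussian $g$. Dropping the values $|g|>6R$ changes this by at most $e^{-18R^2}$. For the remaining $g$, replace the cosine by its Taylor terms of degree below $k=\lceil60(6R^2)^2\rceil$. The error is at most $|6Rz|^k/k!$, whose $L^2$ norm is at most $2^{-k}$ by the calculation above. We obtain an even polynomial $\Pi_2$ with
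$$\|e^{-z^2/2}-\Pi_2(z)\|_2\le2e^{-18R^2}.$$

Put $\Pi=\Pi_1\Pi_2$. Since $e^{-z^2/2}\le1$, Cauchy-Schwarz gives
$$\mathbf E\big|e^{y-z^2/2}-\Pi(y,z)\big|\le2^{1-60R^2}+4e^{-6R^2}\le e^{-R^2}.\qquad\diamond$$
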